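# ESTIMATION OF CONVEX PARAMETERS OF A SOURCE WITH A COUNTABLY INFINITE ALPHABET

Claude

*Autonomous unpublished manuscript*

> Kieffer proved that over a finite alphabet every upper semicontinuous convex parameter of an ergodic source can be estimated in the mean. Over the positive integers this fails, even for the indicator of a closed family of mixing Markov chains. We determine the analytic (in particular, the Borel) families of ergodic sources on which all bounded upper semicontinuous convex parameters remain estimable. They are all estimable almost surely if and only if the first $n$ observations yield an upper bound for $\mu(X_1>n)$ which, almost surely, is eventually valid and tends to zero. A different criterion governs estimation in the mean, and a closed family separates the two. If the only restriction is that the marginal lie in an analytic set containing the finitely supported distributions, both criteria reduce to a common moment condition. Finite entropy does not suffice.

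*Key words and phrases.* Ergodic source, countable alphabet, convex parameter, consistent estimation, tightness.

Let $A=\{1,2,\dots\}$. Denote by $T$ the shift on $A^\infty$ and by $X_1,X_2,\dots$ the coordinates. Put $X^n=(X_1,\dots,X_n)$, and $[w]=\{X^n=w\}$ for $w\in A^n$. A function or event is *local* if it depends on finitely many coordinates. Let $\mathcal P$ be the Polish space of stationary probability measures on $A^\infty$ under the weak topology, and let $\mathcal P_e$ consist of the ergodic ones. Write $\pi_\rho$ for the ergodic decomposition of $\rho\in\mathcal P$, write $\mu(f)=\int f\,d\mu$, and set

$$t_n(\mu)=\mu(X_1>n),\qquad d_n(\mu,\nu)=\sup_{S\subset A^n}|\mu(X^n\in S)-\nu(X^n\in S)|.$$

Weak convergence is equivalent to convergence on every cylinder $[w]$, and also to convergence in every $d_n$. By Prokhorov's theorem, a subset of $\mathcal P$ is relatively compact exactly when $t_n\to0$ uniformly on it. A set is *analytic* if it is a continuous image of a Polish space. All Borel sets are analytic.

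By a *convex parameter* we mean a bounded, upper semicontinuous, convex function $F:\mathcal P\to\mathbb R$. Since ergodic sources are extreme points, the indicator $I_{\mathcal K}$ of a family $\mathcal K\subset\mathcal P_e$ that is closed in $\mathcal P$ is an example. Given $\mathcal C\subset\mathcal P_e$, we say that $F$ is *estimable in the mean on $\mathcal C$* if some sequence $Y_n:A^n\to\mathbb R$ satisfies $Y_n(X^n)\to F(\mu)$ in $L^1(\mu)$ for all $\mu\in\mathcal C$. We define *estimable almost surely on $\mathcal C$* in the same way. By truncation, the second property implies the first.

For a finite alphabet, Kieffer (1979) showed that every convex parameter is estimable in the mean on $\mathcal P_e$. Our two main results say how far this extends when the alphabet is infinite.

**THEOREM 1.** *Let $\mathcal C\subset\mathcal P_e$ be analytic. The following are equivalent.*

(a) *Every convex parameter is estimable almost surely on $\mathcal C$.*

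(b) *$I_{\mathcal K}$ is estimable almost surely on $\mathcal C$ whenever $\mathcal K\subset\mathcal C$ is closed in $\mathcal P$.*

(c) *There are functions $e_n:A^n\to[0,1]$ such that for every $\mu\in\mathcal C$, almost surely,*

$$e_n(X^n)\to0\qquad\text{and}\qquad \mu(X_1>n)\le e_n(X^n)\ \text{ for all large }n.$$

**DEFINITION.** A *vanishing sequence* is a decreasing sequence $(E_j)$ of closed subsets of $\mathcal P$ with empty intersection. Fix $\mathcal C$ and $\theta>0$. A family $\mathcal D\subset\mathcal C$ is *$\theta$-tame* if for every vanishing sequence $(E_j)$ there are local events $B_1,B_2,\dots$ such that

(i) $\nu(B_n)\to1$ for every $\nu\in\mathcal C$;

(ii) for each $n$ there is a $j$ with $\mu(B_n)\le\theta$ for all $\mu\in\mathcal D\cap E_j$.

Thus the remote part of $\mathcal D$ can be rejected at level $\theta$, with power tending to one at each fixed source. If the $B_n$ can always be taken increasing, $\mathcal D$ is *strongly $\theta$-tame*. A relatively compact $\mathcal D$ is strongly $\theta$-tame, since it misses some $E_j$.

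**THEOREM 2.** *Let $\mathcal C\subset\mathcal P_e$ be analytic. The following are equivalent.*

(a) *Every convex parameter is estimable in the mean on $\mathcal C$.*

(b) *$I_{\mathcal K}$ is estimable in the mean on $\mathcal C$ whenever $\mathcal K\subset\mathcal C$ is closed in $\mathcal P$.*

(c) *For every $\theta>0$, $\mathcal C$ is a countable union of $\theta$-tame families.*

In both theorems, (c) implies (a) without the assumption that $\mathcal C$ is analytic.

Kieffer asked whether his theorem holds with almost sure convergence. For a finite alphabet it does: condition (c) of Theorem 1 is then trivial, and a convex parameter extends to $\mathcal P$ by giving it its infimum on all other sources. Example 3 below shows that for families over an infinite alphabet the mean version of his theorem does not imply the almost sure version.

Besides Kieffer's paper, the closest work concerns tests. Ryabko (2012) constructed strongly consistent tests for closed finite-alphabet families that are stable under ergodic decomposition. His book (2019, Chapter 5) also relies on compactness and leaves other alphabets open. For independent observations, closed hypotheses are testable without compactness (Dembo and Peres (1994)). Nobel (2006) gave sufficient conditions for real-valued ergodic processes, covering countable unions of uniformly ergodic families. Our conditions are necessary as well as sufficient, and they impose no rate in the ergodic theorem. They do not make every closed hypothesis testable, since even over a finite alphabet equality in law of two sources cannot be tested (Ryabko (2010)). Countable decompositions of a model, and deterministic tail bounds for independent data, appear in Wu and Santhanam (2020).

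We first give a corollary and three examples.

**COROLLARY.** *Let $\mathcal M$ be an analytic set of distributions on $A$ which contains all finitely supported distributions. Let $\mathcal C$ consist of all ergodic sources, or of all ergodic Markov chains, with marginal in $\mathcal M$. The following are equivalent.*

(a) *Every convex parameter is estimable in the mean on $\mathcal C$.*

(b) *Every convex parameter is estimable almost surely on $\mathcal C$.*

(c) *There is a $\varphi:A\to[0,\infty)$ with $\varphi(k)\to\infty$ such that $\sum_k\varphi(k)p_k<\infty$ for all $p\in\mathcal M$.*

So one prescribed moment, however weak, restores Kieffer's theorem. Finiteness of the entropy of $X_1$ does not. Indeed, given $\varphi$, put mass $2^{-k}$ on distinct letters $n_k$ with $\varphi(n_k)\ge2^k$.

The proof needs a supply of chains. For a distribution $p$ and $a\in(0,1]^A$, let $\mu_{p,a}$ be the chain with marginal $p$ which moves from $k$ to $l\ne k$ with probability $a_ka_lp_l$, and otherwise stays at $k$. It is reversible, and it is irreducible and aperiodic on the support of $p$. Hence it is stationary and mixing. It depends continuously on $(p,a)$.

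Let $q$ have finite support $S$, and let $0<c\le1$. Suppose that $p^j_k\to cq_k$ and $a^j_k=a_k$ for $k\in S$, and that $\sum_{l\notin S}a^j_lp^j_l\to0$. The transition probabilities within $S$ then converge to those of $\mu_{q,\sqrt c\,a}$. Summing over words with letters in $S$ gives

$$\liminf_j\mu_{p^j,a^j}(B)\ge c\,\mu_{q,\sqrt c\,a}(B)\qquad\text{for every local event }B.\tag{1}$$

We also use a standard reduction. Let $\mathcal I$ be a class of sets closed under taking subsets, and let $H$ be an analytic set which is not a countable union of members of $\mathcal I$. Then:

(R) *There are a nonempty Polish space $\Omega$ and a continuous $\gamma:\Omega\to H$ such that $\gamma(V)\notin\mathcal I$ for every nonempty open $V\subset\Omega$.*

To see this, represent $H$ as a continuous image of a Polish space, and delete every open set whose image is a countable union of members of $\mathcal I$. Countably many of the deleted sets cover them all, so the closed remainder has the stated property.

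**PROOF OF THE COROLLARY.** Assume (c). We may replace $\varphi(k)$ by $\inf_{l\ge k}\varphi(l)$. Then $\varphi(n)t_n(\mu)\to0$ on $\mathcal C$, and Theorem 1 with $e_n=\min(1,1/\varphi(n))$ gives (b). Also (b) implies (a).

Assume that (c) fails. Then $\mathcal M$ is not a countable union of relatively compact sets. Otherwise we could choose $n_k\uparrow\infty$ with $\sum_{l>n_k}p_l\le2^{-k}$ on the first $k$ of these sets, and take $\varphi(l)=\#\{k:n_k<l\}$. Apply (R) to $\mathcal M$ and the relatively compact sets.

The family $\mathcal C_0=\{\mu_{p,a}:p\in\mathcal M,\ a\in(0,1]^A\}$ is analytic and lies in $\mathcal C$. By Theorem 2, it suffices to show that $\mathcal C_0$ is not a countable union of families that are $\frac12$-tame relative to $\mathcal C_0$. Suppose it is. By Baire's theorem, for one of these families $\mathcal D$ the set $\{(\omega,a):\mu_{\gamma(\omega),a}\in\mathcal D\}$ is dense in a nonempty open set $V\times W$, where $W$ restricts only $a_1,\dots,a_m$. Shrinking $V$ and increasing $m$, we may assume that every member of $\gamma(V)$ gives $\{1,\dots,m\}$ mass at least $\frac34$.

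Since $\gamma(V)$ is not relatively compact, there are $\varepsilon>0$ and $p^j\in\gamma(V)$ with $\sum_{l>j}p^j_l>\varepsilon$. Passing to a subsequence, assume that $p^j_k\to cq_k$ for $k\le m$, where $q$ is a distribution on $\{1,\dots,m\}$ and $c\ge\frac34$. Fix $a\in W$, and put $a^j_k=a_k$ for $k\le m$ and $a^j_k=1/j$ for $k>m$. By density, choose $\mu_j\in\mathcal D$ with

$$d_j(\mu_j,\mu_{p^j,a^j})\le1/j,\qquad t_j(\mu_j)>\varepsilon.$$

Let $(B_n)$ be supplied by tameness for $E_j=\{t_j\ge\varepsilon\}$. By (1) and (ii), $c\,\mu_{q,\sqrt c\,a}(B_n)\le\frac12$ for every $n$. This contradicts (i), because $\mu_{q,\sqrt c\,a}\in\mathcal C_0$. ∎

**EXAMPLES. 1.** *An explicit failure.* Fix $a_k=1/k$, and let $\mathcal K=\{\mu_{p,a}:p\text{ arbitrary}\}$. (The choice $a_k=1$ would give the memoryless sources.) The family $\mathcal K$ is closed, because $\mu_{p,a}$ is a continuous function of its own marginal. We claim that $I_{\mathcal K}$ is not estimable in the mean on the mixing Markov chains.

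Suppose $(Y_n)$ estimates it. By Baire's theorem there are an $m$ and a nonempty open set $V$ of distributions with $\mu_{p,a}(Y_n<\frac12)\le\frac12$ for all $p\in V$ and $n\ge m$. Choose $q\in V$ with finite support and at least two atoms. For some $c\in(\frac12,1)$, all the distributions $p^j=cq+(1-c)\delta_j$ lie in $V$. By (1), the chain $\nu=\mu_{q,\sqrt c\,a}$ satisfies $\nu(Y_n<\frac12)\le1/(2c)<1$ for all $n\ge m$. But $\nu\notin\mathcal K$, a contradiction. Moving a small mass far away is a familiar device in impossibility results about means; see Dembo and Peres (1994).

Restricting to affine parameters does not help. For any closed $\mathcal K\subset\mathcal P_e$, the affine function $\rho\mapsto\pi_\rho(\mathcal K)$ agrees with $I_{\mathcal K}$ on $\mathcal P_e$ and is upper semicontinuous. Indeed, if $\rho_j\to\rho$, then $\int t_n\,d\pi_{\rho_j}=t_n(\rho_j)\to0$ uniformly in $j$, so the measures $\pi_{\rho_j}$ are tight. Along a subsequence converging to $\pi$ we have $\limsup\pi_{\rho_j}(\mathcal K)\le\pi(\mathcal K)$. Finally $\pi(\mathcal K)\le\pi_\rho(\mathcal K)$, since $\pi$ has barycenter $\rho$ and hence $\pi_\rho=\int\pi_\nu\,d\pi(\nu)$.

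**2.** *A bound that uses the data.* For the memoryless sources, let $e_n$ be $n^{-1/3}$ plus the frequency in $X^n$ of letters exceeding $n$, truncated at $1$. Hoeffding's inequality and the Borel–Cantelli lemma give (c) of Theorem 1.

Now identify $A\times A$ with $A$, and take all ergodic sources whose two component processes are memoryless. If $\{1,\dots,m\}^2$ is the largest square among the first $n$ letters, then $t_n$ is at most the sum of the values of $t_m$ for the two components. Adding their bounds gives (c) again. So every convex parameter is estimable almost surely on this family, with no moment assumption and with the components joined in any ergodic way.

**3.** *There is a closed family $\mathcal C$ of mixing sources on which every convex parameter is estimable in the mean, but some $I_{\mathcal K}$ is not estimable almost surely.* We adapt the idea of Yao (2026), who sampled independent slow two-state chains through random markers to obtain two hypotheses that are weakly but not strongly testable. Here the families must be closed, and all convex parameters must be estimable in the mean.

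Take as letters the pairs $(k,z)$ with $k\ge1$ and $z\ge0$. For a sequence $s$ of nonnegative integers put

$$r_k=1/\bigl(2+\#\{l<k:s_l\ne1\}\bigr).$$

Let $(\xi^k_t)_{t\ge1}$, $k\ge1$, be independent stationary chains on $\{0,1\}$ with $\Pr(\xi^k_t=0)=r_k$. At each step, the $k$th chain is redrawn from its marginal with probability $1/(1+s_k)$, and otherwise keeps its value. Let $L_1,L_2,\dots$ be independent of each other and of the chains, with $\Pr(L_t=k)=2^{-k}$. Let $\mu_s$ be the law of

$$X_t=(L_t,\ s_{L_t}\xi_t^{L_t}).$$

This is a factor of a product of mixing processes, so it is mixing.

If $s$ and $s'$ agree in their first $k$ places, then $d_n(\mu_s,\mu_{s'})\le n2^{-k}$. Conversely, the letter $(k,s_k)$ has probability at least $2^{-k-1}$, and no other letter $(k,z)$ with $z\ge1$ occurs. So if $\mu_{s^j}$ converges, each coordinate of $s^j$ is eventually constant. Thus $s\mapsto\mu_s$ is a homeomorphism onto a closed family $\mathcal C$.

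Let $F$ be a convex parameter. Choose $m_n\uparrow\infty$ so slowly that the following holds with probability tending to one, uniformly in $s$: every $k\le m_n$ occurs among $L_1,\dots,L_n$, and $(k,s_k)$ occurs in $X^n$ whenever $k\le m_n$ and $s_k\le m_n$. This is possible because a fixed value of $m_n$ involves only finitely many triples $(k,s_k,r_k)$. Let $\hat s_k$ be the largest $z$ for which $(k,z)$ occurs in $X^n$, or $0$ if there is none. Let $\kappa$ be the first $k$ with $\hat s_k>m_n$ or $k=m_n$, and put

$$Y_n=\sup\{F(\mu_{s'}):s'_k=\hat s_k\text{ for }k<\kappa\}.$$

Fix $s$, and let $k_n\le\infty$ be the first $k$ with $s_k>m_n$. Then $k_n\uparrow\infty$. If every $k_n$ is finite, then $s$ is unbounded and $r_{k_n}\to0$. At the first time that $L_t=k_n$, the value $s_{k_n}$ is displayed with probability $1-r_{k_n}$. Hence, with probability tending to one, $\kappa=\min(k_n,m_n)$ and $\hat s_k=s_k$ for all $k<\kappa$. Upper semicontinuity and boundedness give $Y_n\to F(\mu_s)$ in the mean.

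Now let $\mathcal K=\{\mu_s:\text{all }s_k\ge1\}$, and suppose that some sequence $(Y_n)$ estimates $I_{\mathcal K}$ almost surely on $\mathcal C$. Baire's theorem gives an $m$ and a finite positive string $\sigma$ such that the event $G=\bigcup_{n\ge m}\{Y_n<\frac12\}$ satisfies $\mu_s(G^c)\ge\frac12$ for every positive $s$ beginning with $\sigma$.

Take such an $s$ with exactly $b<\infty$ entries different from $1$, and let $\delta>0$. Choose $B\subset G$, determined by some $X^n$, with $\mu_s(B^c)<\mu_s(G^c)+\delta$. Choose $k$ beyond $\sigma$ and beyond those $b$ entries, with $n2^{1-k}<\delta$. Let $s^j$ be $s$ with its $k$th entry replaced by $j$. Under $s^j$, with $j\ge2$, there are two cases.

- Given $\xi^k_1=1$, the probability of $G^c$ is at most $\mu_s(B^c)+\delta$.
- Given $\xi^k_1=0$, which has probability $1/(2+b)$, the law of each $X^N$ tends to its law under $\mu_{s^0}$ as $j\to\infty$. Since $\mu_{s^0}\notin\mathcal K$, we have $\mu_{s^0}(G)=1$. As $G$ is open, the conditional probability of $G^c$ is below $\delta$ for large $j$.

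For large $j$, therefore,

$$\mu_{s^j}(G^c)\le\Bigl(1-\frac1{2+b}\Bigr)\mu_s(G^c)+2\delta,$$

and $s^j$ has $b+1$ entries different from $1$. Since $\sum_b1/(2+b)=\infty$ and $\delta$ is arbitrary, repeating this step brings the probability of $G^c$ below $\frac12$. This is a contradiction.

We turn to the proofs of the theorems. Lemmas 1 and 2 serve to construct estimators, and Lemmas 3 and 4 give the converses.

**DEFINITIONS.** Fix a convex parameter $F$, normalized so that $0\le F\le1$. For a function $f$ on $A^\infty$, put $f^{(N)}=N^{-1}\sum_{i=0}^{N-1}f\circ T^i$.

**LEMMA 1.** (a) *There are nonnegative bounded local functions $f_1=2,f_2,f_3,\dots$ such that $\rho(f_k)>F(\rho)$ for all $k$ and all $\rho\in\mathcal P$, and $\inf_k\mu(f_k)=F(\mu)$ for all $\mu\in\mathcal P_e$.*

(b) *$F(\rho)\le\int F\,d\pi_\rho$ for all $\rho\in\mathcal P$.*

(c) *If $h_1,\dots,h_k$ are bounded local functions and $\rho\in\mathcal P$, then as $j\to\infty$,*

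$$\rho\Bigl(\min_l h_l^{(2^j)}\Bigr)\uparrow\int\min_l\nu(h_l)\,d\pi_\rho(\nu).$$

**PROOF.** (a) Let $\mu\in\mathcal P_e$ and $\eta>0$. Since $F$ is bounded and upper semicontinuous, there are a finite set $W$ of words and a constant $c>0$ such that

$$F(\rho)\le F(\mu)+\eta+c\sum_{w\in W}|\rho[w]-\mu[w]|\qquad(\rho\in\mathcal P).$$

Put $f=F(\mu)+2\eta+c\sum_{w\in W}|I_{[w]}^{(N)}-\mu[w]|$. Then $\rho(f)\ge F(\rho)+\eta$ for all $\rho$. By the ergodic theorem, $\mu(f)<F(\mu)+3\eta$ if $N$ is large.

Consider all the functions $f$ obtained in this way. For each rational $r$, the open sets $\{\rho:\rho(f)<r\}$ have a countable subfamily with the same union. Keep the corresponding functions, and add the constant $2$.

(b) Given $0<\delta<1$, choose $n_k$ with $t_{n_k}(\rho)\le\delta4^{-k}$. The set $Q=\{\nu:t_{n_k}(\nu)\le2^{-k}\text{ for all }k\ge1\}$ is compact and convex, and $\pi_\rho(Q)\ge1-\delta$.

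A real upper semicontinuous convex function on a compact convex subset of a separable metrizable locally convex space is the limit of a decreasing sequence of continuous convex functions (Kieffer (1979), Lemma 6). This applies to $Q$, embedded in a countable product of lines by its cylinder probabilities. So Jensen's inequality holds for $F$ on $Q$. Splitting $\pi_\rho$ into its parts on and off $Q$, and using convexity, gives $F(\rho)\le\int_QF\,d\pi_\rho+\delta$.

(c) We have $h^{(2N)}=\frac12(h^{(N)}+h^{(N)}\circ T^N)$. Monotonicity follows from concavity of the minimum and stationarity. The ergodic theorem identifies the limit. ∎

On a metrizable Choquet simplex, the upper envelope of an upper semicontinuous convex function is a decreasing limit of continuous affine functions. The next lemma is our substitute for this classical fact. The decreasing sequence now depends on the source, but in a controlled way.

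**LEMMA 2.** *For every $\eta>0$ there are bounded local functions $g_k^\nu$, indexed by $k\ge1$ and $\nu\in\mathcal P$, such that:*

(a) *$2=g_1^\nu\ge g_2^\nu\ge\cdots$ pointwise;*

(b) *$\rho(g_k^\nu)\le\rho(f_k)$ for all $\rho\in\mathcal P$;*

(c) *$\nu(g_k^\nu)\ge F(\nu)-\eta$;*

(d) *for fixed $k$, the map $\nu\mapsto g_k^\nu$ takes countably many values, and only finitely many on each relatively compact set.*

**PROOF.** Let $\mathcal N$ be the space of sequences $J=(J_1,J_2,\dots)$ of nonnegative integers, with the product topology. Put

$$\psi(J,\rho)=\sum_kt_{J_k}(\rho)\in[0,\infty].$$

This function is jointly lower semicontinuous. Moreover,

$$J^m\to J\ \text{ and }\ \sup_m\psi(J^m,\rho_m)<\infty\quad\Longrightarrow\quad\{\rho_m\}\text{ is relatively compact.}\tag{2}$$

Indeed, if $c$ is the supremum and $n=\max(J_1,\dots,J_k)$, then $t_n(\rho_m)\le c/k$ for all large $m$.

Call a bounded local function $g$ *$J$-valid* if

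$$\rho(g)+\psi(J,\rho)>F(\rho)\qquad\text{for all }\rho\in\mathcal P.$$

For fixed $g$, the set of $J$ for which $g$ is $J$-valid is open. For if $J^m\to J$ and $\rho_m$ violates the inequality for $J^m$, then (2) gives a limit point of $(\rho_m)$. By semicontinuity, it violates the inequality for $J$.

Suppose that $g$ is $J$-valid, fix $k$, and put

$$h_j=g-\bigl((g-f_k)^{(2^j)}\bigr)^+.$$

Then $h_j\le g$, and stationarity gives

$$\rho(h_j)=\rho\bigl(\min(g^{(2^j)},f_k^{(2^j)})\bigr)\le\rho(f_k).$$

By Lemma 1,

$$\rho(h_j)+\psi(J,\rho)\ \uparrow\ \int\bigl[\min(\nu(g),\nu(f_k))+\psi(J,\nu)\bigr]\,d\pi_\rho(\nu)>\int F\,d\pi_\rho\ge F(\rho).$$

The closed sets $\{\rho:\rho(h_j)+\psi(J,\rho)\le F(\rho)\}$ therefore decrease to the empty set. They are compact by (2), so one of them is empty. Thus some $h_j$ is $J$-valid.

We now construct $J$-valid functions $g_{k,J}$ that are locally constant in $J$, starting with $g_{1,J}=2$. Given $g_{k-1,J}$, each point of $\mathcal N$ has a neighborhood on which $g_{k-1,J}$ is a fixed function $g$ and a fixed $h_j$, formed from $g$ and $f_k$, is $J$-valid. Refine this open cover to a countable partition into open sets. On each piece let $g_{k,J}$ be the corresponding $h_j$.

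Finally let $J(\nu)_k$ be the least $n$ with $t_n(\nu)\le\eta2^{-k}$, and put $g_k^\nu=g_{k,J(\nu)}$. Parts (a) and (b) hold by construction, and (c) follows from $\psi(J(\nu),\nu)\le\eta$. If $\nu$ ranges over a relatively compact set, each coordinate of $J(\nu)$ is bounded. So $J(\nu)$ stays in a compact subset of $\mathcal N$, which gives (d). ∎

The next construction follows the pattern of the Hurewicz-type dichotomies for analytic sets; see Kechris (1995), Section 21.F, and Solecki (1994). A halving step is added to keep the complement of the closed set statistically large.

**LEMMA 3.** *Suppose that $\mathcal C$ is analytic and is not a countable union of $\theta$-tame [strongly $\theta$-tame] families. Then there is a $\mathcal K\subset\mathcal C$, closed in $\mathcal P$, such that $I_{\mathcal K}$ is not estimable in the mean [almost surely] on $\mathcal C$.*

**PROOF.** We treat both statements together. Take $\gamma:\Omega\to\mathcal C$ from (R), for the class of [strongly] $\theta$-tame families, and fix a complete metric on $\Omega$. Singletons belong to this class. Hence every nonempty open subset of $\Omega$ contains two nonempty open sets with disjoint images.

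*Step 1: a single open set.* Let $V\subset\Omega$ be nonempty and open. Choose a vanishing sequence $(E_j)$ showing that $\gamma(V)$ is not [strongly] $\theta$-tame. Every $\gamma(V)\cap E_j$ is then nonempty. For local $B$ put

$$\lambda(B)=\lim_j\ \sup\{\mu(B):\mu\in\gamma(V)\cap E_j\}.$$

Call $H\subset\mathcal C$ *small for $V$* if there are [increasing] local events $B_n$ with $\lambda(B_n)\le\theta/3$ for all $n$ and $\nu(B_n)\to1$ for all $\nu\in H$. Subsets of small sets are small. Since $\lambda$ is subadditive, the choice of $(E_j)$ implies that

$$\mathcal C\text{ is not the union of two sets that are small for }V.\tag{3}$$

Let $R_j$ be a maximal subset of $\gamma(V)\cap E_j$ whose points are at mutual $d_j$-distance at least $1/j$. Every point of $\mathcal P$ has a neighborhood containing at most one point of a given $R_j$. It also has a neighborhood missing all but finitely many $E_j$. Hence $\bigcup_jR_j$ is a countably infinite closed discrete set $\{\nu_1,\nu_2,\dots\}$, and each $\nu_k$ belongs to finitely many $R_j$.

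In a metric for $\mathcal P$, choose an open ball $O_k$ about $\nu_k$. Take its radius less than $1/k$ and less than a third of the distance from $\nu_k$ to the other points. Take it also so small that $d_j(\nu_k,\cdot)\le1/j$ on $O_k$ whenever $\nu_k\in R_j$. The closures of the $O_k$ are disjoint and locally finite in $\mathcal P$. For local $B$ we have:

$$\text{if every }O_k\text{ contains a }\mu\text{ with }\mu(B)\le\theta/3,\text{ then }\lambda(B)\le\theta/3.\tag{4}$$

Indeed, by maximality of $R_j$, the supremum defining $\lambda(B)$ is at most $\theta/3+2/j$ once $B$ is determined by $X^j$.

*Step 2: the closed set.* List the finite strings of positive integers so that each comes after its proper initial segments, and treat them in this order. At any stage, a *leaf* is an untreated string all of whose proper initial segments have been treated. Each leaf $s$ will carry a nonempty open set $W_s\subset\Omega$, and the images $\gamma(W_s)$ will be disjoint. Initially the empty string carries $\Omega$.

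To treat $s$, let $V_s$ be the current $W_s$. Apply Step 1 to $V_s$, obtaining sets $O_k^s$. Give each new leaf $sk$ a nonempty open set of diameter at most $1/(|s|+1)$ whose closure lies in $V_s\cap\gamma^{-1}(O_k^s)$.

Next, for every current leaf $u$, choose nonempty open sets $W_u',W_u''\subset W_u$ with disjoint images. The unions $\bigcup_u\gamma(W_u')$ and $\bigcup_u\gamma(W_u'')$ are disjoint. By (3), one of them has a complement in $\mathcal C$ that is not small for $V_s$. Call that union $G_s$, and replace every $W_u$ by the corresponding subset. This completes the treatment of $s$.

For an infinite sequence $\alpha$ of positive integers, write $\alpha|m$ for its first $m$ terms. The sets $V_{\alpha|m}$ have exactly one common point $\omega_\alpha$. Put

$$\mu_\alpha=\gamma(\omega_\alpha),\qquad\mathcal K=\{\mu_\alpha:\alpha\text{ arbitrary}\}.$$

The map $\alpha\mapsto\mu_\alpha$ is continuous. Each $\alpha$ extends a leaf at every stage, so $\mathcal K\subset G_s$ for every $s$. Thus

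$$\mathcal C\setminus\mathcal K\text{ is not small for any }V_s.\tag{5}$$

By induction on $m$, the closures of the sets $\gamma(V_s)$ with $|s|=m$ are disjoint and locally finite in $\mathcal P$. Their union is therefore closed, and it contains $\mathcal K$. A point belonging to all these unions lies in the closure of $\gamma(V_{\alpha|m})$ for a single $\alpha$ and every $m$. By continuity of $\gamma$ at $\omega_\alpha$, it equals $\mu_\alpha$. Hence $\mathcal K$ is closed in $\mathcal P$.

*Step 3: no estimator exists.* Suppose that $(Y_n)$ estimates $I_{\mathcal K}$ on $\mathcal C$. For $n\ge m$, put $B_{m,n}=\{Y_n<\frac12\}$ in the mean case, and $B_{m,n}=\bigcup_{r=m}^n\{Y_r<\frac12\}$ in the almost sure case. The closed sets

$$\{\alpha:\mu_\alpha(B_{m,n})\le\theta/3\text{ for all }n\ge m\},\qquad m=1,2,\dots,$$

cover the space of sequences $\alpha$. By Baire's theorem, one of them contains all extensions of some string $s$. Extensions of $sk$ give sources in $O_k^s$, so (4) applies to $V_s$ and each $B_{m,n}$ with this $m$. Also $\nu(B_{m,n})\to1$ as $n\to\infty$ for every $\nu\in\mathcal C\setminus\mathcal K$. This contradicts (5). ∎

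Strong tameness supplies one test for each vanishing sequence. A tail bound requires infinitely many tests in succession, whose errors might add up. The next lemma shows that they can share a single error probability.

**LEMMA 4.** *Let $\mathcal D\subset\mathcal C$ be strongly $\theta$-tame. There are functions $e_n:A^n\to[0,1]$ such that $e_n(X^n)\to0$ almost surely under every member of $\mathcal C$, and*

$$\mu\bigl(t_n(\mu)\le e_n(X^n)\text{ for all }n\bigr)\ge1-\theta\qquad(\mu\in\mathcal D).$$

**PROOF.** Let $\mathcal B$ be the countable collection of finite unions of cylinders, including $\emptyset$. An *exhaustion* is an increasing sequence in $\mathcal B$ whose union has probability one under every member of $\mathcal C$.

For $\mathcal G\subset\mathcal D$ and $S\in\mathcal B$, call $(\mathcal G,S)$ *extendable* if every vanishing sequence $(E_j)$ admits an exhaustion $(B_n)$ with this property: for each $n$ there is a $j$ such that $\mu(S\cup B_n)\le\theta$ on $\mathcal G\cap E_j$. Call the pair *safe* if, in addition, $\mu(S)\le\theta$ on $\mathcal G$. Both properties pass to subsets of $\mathcal G$.

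The pair $(\mathcal D,\emptyset)$ is safe. To see this, write the increasing events supplied by strong tameness as countable unions of cylinders, and list all those cylinders. The union of the first $n$ lies in one of the original events, and these unions form an exhaustion.

*Claim. Let $(\mathcal G,S)$ be safe, let $\varepsilon>0$, and put $\mathcal G_n=\mathcal G\cap\{t_n\ge\varepsilon\}$. There is an exhaustion $(C_n)_{n\ge0}$, with $C_0=\emptyset$ and $C_n$ determined by $X^n$, such that every $(\mathcal G_n,S\cup C_n)$ is safe.*

Call $B\in\mathcal B$ *harmful* if $(\mathcal G_n,S\cup B)$ is extendable for no $n$. List the harmful sets, if there are any, as $B^1,B^2,\dots$. Choose a vanishing sequence $(E^i_j)_j$ showing that $(\mathcal G_i,S\cup B^i)$ is not extendable. By intersecting, we may assume that $E^i_j\subset\{t_i\ge\varepsilon\}$. Put

$$E_j=\{t_j\ge\varepsilon\}\cup\bigcup_iE^i_j.$$

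The terms with $i\ge j$ lie in the first set, so $E_j$ is closed. The sequence decreases. Its intersection is empty, because a given source satisfies $t_i\ge\varepsilon$ for only finitely many $i$.

Let $(B_n)$ be the exhaustion that extendability of $(\mathcal G,S)$ supplies for $(E_j)$. No $B_n$ is harmful. For if $B_n=B^i$, then $S\cup B^i\cup B_r=S\cup B_r$ for $r\ge n$, and the exhaustion $(B_r)_{r\ge n}$ contradicts the choice of $(E^i_j)_j$.

Since also $\mathcal G_j\subset\mathcal G\cap E_j$, there are integers $1\le j(1)<j(2)<\cdots$ such that, for $j\ge j(n)$, the pair $(\mathcal G_j,S\cup B_n)$ is safe and $B_n$ is determined by $X^j$. Put $C_j=\emptyset$ for $j<j(1)$, and $C_j=B_n$ for $j(n)\le j<j(n+1)$. This proves the claim.

We now define safe pairs $(\mathcal D_s,S_s)$ for all finite strings $s$ of nonnegative integers, starting from $(\mathcal D,\emptyset)$. If $s$ has length $k-1$, apply the claim with $\varepsilon=1/k$ to obtain $(C^s_n)$, and put

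$$\mathcal D_{sn}=\mathcal D_s\cap\{t_n\ge1/k\},\qquad S_{sn}=S_s\cup C^s_n.$$

Let $\tau_0=0$. Let $\tau_k$ be the least $n>\tau_{k-1}$ such that $C_n^s$ occurs for every $s=(s_1,\dots,s_{k-1})$ with $s_l<\tau_l$ for all $l<k$. These are stopping times. Only finitely many exhaustions are involved at each step, so they are almost surely finite under every member of $\mathcal C$. Put $e_n=1$ for $n<\tau_1$, and $e_n=1/k$ for $\tau_k\le n<\tau_{k+1}$. Then $e_n$ is a function of $X^n$, and it tends to zero almost surely.

Fix $\mu\in\mathcal D$, and let $J_k$ be the largest $n\ge0$ with $t_n(\mu)\ge1/k$. Then $\mu\in\mathcal D_{J|k}$ for every $k$. So the increasing union $\bigcup_kS_{J|k}$ has $\mu$-probability at most $\theta$.

Outside this union, $\tau_k>J_k$ for all $k$. Indeed, suppose that this holds for the smaller indices and that $\tau_k\le J_k$. Then $s=J|(k-1)$ is among the strings defining $\tau_k$, so the event

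$$C^s_{\tau_k}\subset C^s_{J_k}\subset S_{J|k}$$

occurs. Outside the union, therefore, $t_n(\mu)<1/k$ whenever $n\ge\tau_k$. This gives $t_n(\mu)\le e_n$ for all $n$. ∎

**PROOF OF THEOREM 1.** Clearly (a) implies (b).

Assume (b). By Lemma 3, for each $m$ the family $\mathcal C$ is a countable union of strongly $(1/m)$-tame families. Applying Lemma 4 to all of them gives sequences $(e_n^i)_n$, $i=1,2,\dots$. Under any $\mu\in\mathcal C$, almost surely, all these sequences tend to zero and at least one satisfies $t_n(\mu)\le e_n^i$ for every $n$. Let $i_n$ be the largest $i\le n$ with $\max_{l\le i}e_n^l\le1/i$. Then $i_n\to\infty$ almost surely, and $e_n=1/i_n$ satisfies (c).

Assume (c). For each $i\ge1$ take the functions of Lemma 2 with $\eta=1/i$. For $w\in A^n$ define

$$Z_n^i(w)=\sup\bigl\{(g_n^\nu)^{(n)}(x):\ x\in[w],\ \nu\in\mathcal P,\ t_m(\nu)\le e_m(w_1,\dots,w_m)\text{ for }i\le m\le n\bigr\}.$$

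The source that always emits $1$ meets the constraints, so $Z_n^i$ is real and at most $2$. Also put

$$U_n^i(w)=\min_{l\le i}\ \sup_{x\in[w]}f_l^{(n)}(x),\qquad Y_n=\max_{i\le n}\min(Z_n^i,U_n^i).\tag{6}$$

The last formula is the classical way to insert a function between lower and upper approximations. Fix $\mu\in\mathcal C$, and evaluate these functions at $X^n$. For a fixed bounded local $f$, the average $f^{(n)}$ varies by $O(1/n)$ on cylinders of length $n$. Hence

$$U_n^i\to\min_{l\le i}\mu(f_l)\quad\text{a.s.},\tag{7}$$

and these limits decrease to $F(\mu)$ as $i\to\infty$.

We first bound $Z_n^i$ from above. Take a sample path on which $e_m\to0$ and the ergodic theorem holds for each of the countably many functions $g_k^\nu$. Choose $\nu_n$ and $x_n$ attaining the supremum within $1/n$. For $n\ge m\ge i$ we have $t_m(\nu_n)\le e_m(X^m)$, so $\{\nu_n\}$ is relatively compact. For fixed $k$, there are therefore only finitely many functions $g_k^{\nu_n}$. Parts (a) and (b) of Lemma 2 give

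$$\limsup_nZ_n^i\le\limsup_n\,(g_k^{\nu_n})^{(n)}(x_n)\le\mu(f_k).$$

Thus $\limsup_nZ_n^i\le F(\mu)$ almost surely. For each fixed $h$,

$$Y_n\le\max(Z_n^1,\dots,Z_n^{h-1},U_n^h).\tag{8}$$

By (7), it follows that $\limsup_nY_n\le F(\mu)$ almost surely.

For the lower bound, fix $i$ and let $g=\inf_kg_k^\mu$. By monotone convergence, $g$ is $\mu$-integrable and $\mu(g)\ge F(\mu)-1/i$. On the event that $t_m(\mu)\le e_m(X^m)$ for all $m\ge i$, the source $\mu$ itself meets the constraints, so $Z_n^i\ge g^{(n)}$. By the ergodic theorem and (7), $\liminf_nY_n\ge F(\mu)-1/i$ almost surely on this event. Almost every path belongs to the event for all large $i$. Hence $Y_n\to F(\mu)$ almost surely. ∎

**PROOF OF THEOREM 2.** Clearly (a) implies (b), and (b) implies (c) by Lemma 3.

Assume (c), and let $\mathcal D$ be $\theta$-tame. We first construct functions $Z_n$ of $X^n$, with values in $[0,2]$, such that

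$$\mu(Z_n)\ge F(\mu)-2\theta\quad(\mu\in\mathcal D),\qquad \nu\bigl((Z_n-F(\nu))^+\bigr)\to0\quad(\nu\in\mathcal C).\tag{9}$$

It suffices to find local functions with these properties. We can then begin with the constant $2$ and repeat each term until enough coordinates are available for the next.

Put

$$u_{k,j}=\min_{l\le k}f_l^{(2^j)},\qquad E^k_j=\{\rho:\rho(u_{k,j})\le F(\rho)\}.$$

Then $0\le u_{k,j}\le2$ and $E^1_j=\emptyset$. By Lemma 1, $(E^k_j)_j$ is a vanishing sequence for each $k$. Let $(B_n^k)_n$ be the events supplied for it by tameness, with $B_n^1=A^\infty$. Choose $j(n)\ge n$ so that

$$\mu(B_n^k)\le\theta\qquad\text{for all }k\le n\text{ and }\mu\in\mathcal D\cap E^k_{j(n)}.$$

Let $\kappa_n$ be the largest $k\le n$ such that $B_n^1,\dots,B_n^k$ all occur. Put $Z_n=u_{\kappa_n,j(n)}$.

Given $\mu\in\mathcal D$, let $k$ be the largest integer at most $n$ with $\mu\notin E^k_{j(n)}$. Then $\mu(\kappa_n>k)\le\theta$: the event is empty if $k=n$, and otherwise it lies in $B_n^{k+1}$. Since $u_{k,j}$ decreases in $k$,

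$$\mu(Z_n)\ge\mu(u_{k,j(n)})-2\theta>F(\mu)-2\theta.$$

Given $\nu\in\mathcal C$ and a fixed $k$, we have $\nu(\kappa_n\ge k)\to1$. On this event $Z_n\le u_{k,j(n)}$, and $u_{k,j(n)}\to\min_{l\le k}\nu(f_l)$ almost surely. Letting $k\to\infty$ completes the proof of (9).

By (c), there are $\theta_i$-tame families $\mathcal D_i$, $i=1,2,\dots$, such that each $\mu\in\mathcal C$ belongs to families $\mathcal D_i$ with $\theta_i$ arbitrarily small. Let $(Z_n^i)_n$ satisfy (9) for $\mathcal D_i$, and define $Y_n$ by (6). Then $0\le Y_n\le2$. Fix $\mu\in\mathcal C$. From (7), (8) and (9),

$$\mu\bigl((Y_n-F(\mu))^+\bigr)\to0.$$

If $\mu\in\mathcal D_i$ and $n\ge i$, then

$$Y_n\ge Z_n^i-(Z_n^i-F(\mu))^+-(F(\mu)-U_n^i)^+,$$

so $\liminf_n\mu(Y_n)\ge F(\mu)-2\theta_i$. Hence $\liminf_n\mu(Y_n)\ge F(\mu)$. As in the last step of Kieffer's proof, the identity $|y|=2y^+-y$ now gives $\mu(|Y_n-F(\mu)|)\to0$. ∎

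## REFERENCES

[1] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[2] KECHRIS, A. S. (1995). *Classical Descriptive Set Theory*. Springer, New York.

[3] KIEFFER, J. C. (1979). Estimation of a convex real parameter of an unknown information source. *Ann. Probab.* **7** 882–886.

[4] NOBEL, A. B. (2006). Hypothesis testing for families of ergodic processes. *Bernoulli* **12** 251–269.

[5] RYABKO, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* **23** 565–575.

[6] RYABKO, D. (2012). Testing composite hypotheses about discrete ergodic processes. *TEST* **21** 317–329.

[7] RYABKO, D. (2019). *Asymptotic Nonparametric Statistical Analysis of Stationary Time Series*. Springer, Cham.

[8] SOLECKI, S. (1994). Covering analytic sets by families of closed sets. *J. Symbolic Logic* **59** 1022–1031.

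[9] WU, C. and SANTHANAM, N. (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.

[10] YAO, S. (2026). Weak but not strong asymptotic testability. arXiv:2607.26476.
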